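\documentclass[11pt]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\usepackage{hyperref}

\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\t{{\scriptscriptstyle\top}}
\def\h{\hat}
\def\wh{\widehat}
\def\sig{\varsigma}
\def\veps{\varepsilon}
\newcommand\alg{\textsc{LearnGMM}}
\newcommand\diag{\operatorname{diag}}
\newcommand\gap{\operatorname{gap}}
\newcommand\Cov{\operatorname{Cov}}
\newcommand\Err{\mathcal{E}}
\newcommand\wmin{w_{\min}}
\newcommand\wmax{w_{\max}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{condition}{Condition}

\title{Learning mixtures of spherical Gaussians:\\
a short finite sample analysis by residuals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work gives a short, self-contained proof of the theorem of Hsu and
Kakade that a mixture of spherical Gaussians with linearly independent means
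can be learned from polynomially many samples by a spectral method.
The algorithm and the accuracy guarantee are theirs, unchanged.
The proof views the algorithm as solving one quadratic vector equation, and
substitutes the true means into that equation.
This removes the need to compare the computed subspace, whitening matrix, and
eigendecomposition with exact counterparts.
The resulting sample size bound is also smaller than the original one.
\end{abstract}

\section{Introduction}
\label{section:intro}

Mixtures of spherical Gaussians are a standard example of a latent variable
model that can be learned from its first three moments.
This was shown by \citet{HK13}, whose estimator needs no minimum separation
between the components.
With exact moments, their argument takes a few lines of linear algebra.
Nearly all of the work lies in showing that the estimator tolerates sampling
error, and that is the part simplified here.

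The model has mixing weights $w = (w_1,\dotsc,w_k)$, means
$\mu_1,\dotsc,\mu_k \in \R^d$, and variances
$\sigma_1^2,\dotsc,\sigma_k^2 \geq 0$.
An observation is
\[ x := \mu_h + z , \]
where the hidden label $h$ equals $i \in [k] := \{1,\dotsc,k\}$ with
probability $w_i$, and $z \sim \mathcal{N}(0,\sigma_h^2 I)$ given $h$.
The parameters are to be estimated from independent observations.
The following is assumed throughout.

\begin{condition}[Non-degeneracy] \label{cond:rank}
The matrix $A := [\mu_1|\dotsb|\mu_k]$ has rank $k$, and every $w_i$ is
positive.
\end{condition}

This work proves the finite sample guarantee of \citet[Theorem 3]{HK13} for
their algorithm \alg, in a form that implies both their polynomial bound and
its explicit restatement.
The exact moment results are included so that nothing from their paper has to
be assumed.
The only matrix perturbation theorem quoted is Weyl's inequality, and the one
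concentration inequality needed is proved directly.

\paragraph{Related work.}

The closest work is the original analysis, which uses nineteen lemmas
\citep[Lemmas 3--21]{HK13}.
It follows the error through each stage of the algorithm.
Wedin's theorem controls the estimated subspace; the empirical whitening
matrix is corrected to an exact one; the two whitened tensors are compared;
the Davis--Kahan theorem compares their eigenvectors; and the errors are
carried back through the inverse of the whitening map.
Perturbation analyses of the whitening step also appear in later work on
related models \citep{CL13,AGHK14,RNSS16}, and in the monograph of
\citet[Section 3.5.3]{JGKA19}.

Other routes to polynomial learnability change the algorithm.
\citet{AGHKT14} decompose the whitened tensor by power iteration, which
requires an analysis of random restarts and deflation.
\citet{GVX14} and \citet{BCMV14} prove that tensor decomposition by
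simultaneous diagonalization is stable, which requires perturbation bounds for
non-symmetric eigenproblems.
The former also learn spherical mixtures from Fourier-reweighted second
moments.

The tools used below are classical.
Locating an eigenpair of a symmetric matrix from the residual of a trial
vector is standard in numerical linear algebra \citep{Parlett98}; it is the
elementary one-vector case of the $\sin\Theta$ theorem of \citet{DK70}.
The concentration bound combines a covering argument with Bernstein's moment
argument cut off at a finite order; see \citet{Latala97} for general moment
bounds of this kind, and \citet{ACS25} for sharp results on moment tensors.
The contribution here is the way these tools are applied to \alg.
Section~\ref{section:discussion} identifies the steps kept from the original
proof.

\section{Moment-based estimation}
\label{section:gmm}

This section states the three results of \citet{HK13} on the estimator, the
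third in a sharpened form.
The proofs of the first two are condensed versions of theirs.

We regard a tensor $T$ as a multilinear form $T[u_1,u_2,u_3]$, and write
$T(\eta)$ for the matrix with $u_1^\t T(\eta) u_2 = T[u_1,u_2,\eta]$.
For $a \in \R^d$, let $G(a)$ be the symmetric tensor
\[
G(a)[u_1,u_2,u_3] := (a^\t u_1)(u_2^\t u_3) + (a^\t u_2)(u_1^\t u_3)
+ (a^\t u_3)(u_1^\t u_2) .
\]

\begin{theorem}[Moment structure] \label{thm:moments}
The $k$-th largest and the smallest eigenvalue of $\Cov(x)$ both equal
$\bar\sigma^2 := \sum_i w_i\sigma_i^2$.
If $v$ is a unit eigenvector for this eigenvalue, then
\begin{alignat*}{2}
M_1 & := \E[x\,(v^\t(x - \E x))^2]
&& = \textstyle\sum_i w_i \sigma_i^2 \mu_i , \\
M_2 & := \E[xx^\t] - \bar\sigma^2 I
&& = \textstyle\sum_i w_i \mu_i\mu_i^\t , \\
M_3 & := \E[x^{\otimes3}] - G(M_1)
&& = \textstyle\sum_i w_i \mu_i^{\otimes3} .
\end{alignat*}
In particular, $M_1 = \sigma^2 \E x$ when all variances equal $\sigma^2$.
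\end{theorem}
\begin{proof}
We have $\Cov(x) = \Cov(\mu_h) + \bar\sigma^2 I$, and $\Cov(\mu_h)$ has rank
at most $k-1 < d$.
This gives the first claim, and shows that $v^\t\mu_h$ is constant.
Hence $M_1 = \E[(\mu_h+z)(v^\t z)^2] = \E[\sigma_h^2\mu_h]$.
For a unit vector $u$, the law of $u^\t x$ given $h$ is
$\mathcal{N}(u^\t\mu_h,\sigma_h^2)$, so
\[
\E(u^\t x)^2 = \E(u^\t\mu_h)^2 + \bar\sigma^2 , \qquad
\E(u^\t x)^3 = \E(u^\t\mu_h)^3 + 3u^\t M_1 .
\]
These are the remaining claims, since a symmetric tensor is determined by its
values at $(u,\dotsc,u)$.
\end{proof}

Below, ${}^\dag$ is the Moore--Penrose pseudoinverse, and eigenvectors have
unit length.

\begin{theorem}[Recovery from exact moments] \label{thm:exact}
Let $\eta \in \R^d$ be such that the numbers $\eta^\t\mu_i$ are distinct and
non-zero, as holds for almost every unit vector.
Then the symmetric matrix $M_2^{\dag1/2} M_3(\eta) M_2^{\dag1/2}$ has exactly
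$k$ non-zero eigenvalues.
Suitably numbered, the corresponding eigenpairs $(\lambda_i,v_i)$ satisfy
$\lambda_i = \eta^\t\mu_i$ and $M_2^{1/2}v_i = \pm\sqrt{w_i}\,\mu_i$, and
\[
\mu_i = \frac{\lambda_i}{\eta^\t M_2^{1/2}v_i} M_2^{1/2}v_i , \qquad
w_i = (A^\dag \E x)_i , \qquad
\sigma_i^2 = (A^\dag M_1)_i / w_i .
\]
\end{theorem}
\begin{proof}
Put $q_i := \sqrt{w_i}\,M_2^{\dag1/2}\mu_i$.
Then $\sum_i q_iq_i^\t$ is an orthogonal projection of rank $k$, so the $k$
vectors $q_i$ are orthonormal.
The matrix in question is $\sum_i (\eta^\t\mu_i) q_iq_i^\t$.
Thus $\lambda_i = \eta^\t\mu_i$ and $v_i = \pm q_i$, which gives the formula
for $\mu_i$.
The other two formulas follow from $A^\dag A = I$.
\end{proof}

The algorithm \alg, recalled in Appendix~\ref{section:finite}, applies this
recipe to empirical moments when the components have a common variance.
Let $\sig_j[M_2]$ be the $j$-th largest singular value of $M_2$, let $\wmin$
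and $\wmax$ be the extreme weights, and put
\[
b_{\max} := \max_{i \in [k]} \|\mu_i\| , \qquad
\gamma := \frac1{6k(k+1)\sqrt{k\wmax}} .
\]
Since $1/k \leq \wmax \leq 1$, we have $k \leq 1/\gamma \leq 12k^{5/2}$.

\begin{theorem}[Finite sample bound] \label{thm:finite}
Suppose $\sigma_1^2 = \dotsb = \sigma_k^2 = \sigma^2$.
Let $\veps,\delta \in (0,1)$ and $\ell := \ln(1/\delta)$.
Run \alg\ on $2n$ observations, where
\begin{equation} \label{eq:n}
n \geq \frac{C}{\gamma^4\veps^2} \Biggl(
\frac{(d+\ell)\,(\sigma^2+b_{\max}^2)^2}{\wmin^2\,\sig_k[M_2]^2}
+ \frac{(k+\ell)^2\,\sigma^6}{\wmin\,\sig_k[M_2]^3} \Biggr)
\end{equation}
and $C$ is a sufficiently large absolute constant.
With probability at least $1-\delta$, there is a permutation $\pi$ of $[k]$
for which the output satisfies
\[
\|\h\mu_{\pi(i)} - \mu_i\| \leq
\Bigl( \|\mu_i\| + \sqrt{\sig_1[M_2]} \Bigr) \veps , \qquad i \in [k] .
\]
\end{theorem}

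The proof, in Appendix~\ref{section:finite}, rests on one observation.
The algorithm forms a whitening matrix $\wh{W}$, a whitened tensor $\wh{T}$,
and a unit vector $\theta$.
It then rescales each eigenvector $\h{v}$ of $\wh{T}(\theta)$, with eigenvalue
$\h\lambda$, to $\h\lambda\h{v}/(\theta^\t\h{v})$.
In other words, it solves
\begin{equation} \label{eq:quadratic}
\wh{T}(\theta)\,m = (\theta^\t m)\,m
\end{equation}
for $m \in \R^k$.
By direct substitution, the vectors $\wh{W}^\t\mu_i$ solve this same equation
up to a small residual.
That single estimate yields the eigenvalue gap, the matching of outputs to
components, and the direction and scale of each output.

\section{Discussion}
\label{section:discussion}

\paragraph{Comparison of the proofs.}

The argument has no exact whitening matrix, no orthogonally decomposable
reference tensor, and no second eigendecomposition.
Three simplifications account for its length.
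First, the whitening error enters the eigenproblem only as one term of the
identity~\eqref{eq:identity}.
Second, the un-whitening map of the algorithm sends $\wh{W}^\t\mu_i$ exactly to
an orthogonal projection of $\mu_i$, so no matrix square roots have to be
compared.
Third, concentration is applied to the mixture as a whole, by one lemma for
moments of all three orders.
The sample is never divided by component, and empirical mixing weights do not
appear.

Four short steps are kept from \citet{HK13}: the estimates of $\h\sigma^2$ and
$\wh{M}_2$, the splitting of the error in $\wh{M}_3$, the bound on
$\wh{W}^\t M_2\wh{W} - I$, and separation by a random direction (from their
Lemmas 7, 8, 10, and 13).

\paragraph{Comparison of the bounds.}

Let $\kappa := \sig_1[M_2]/\sig_k[M_2]$.
The parameter $\gamma$ of \citet{HK13} is $6/\sqrt{e}$ times ours.
Up to constants, their explicit sample size is a sum of non-negative terms
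that includes
\[
\frac{\kappa\,(d+\log(k/\delta))\,(\sigma^2+b_{\max}^2)^2}
{\gamma^4\veps^2\,\wmin^3\,\sig_k[M_2]^2}
\qquad\text{and}\qquad
\frac{\kappa\,(k+\log(k/\delta))^3\,\sigma^6}
{\gamma^4\veps^2\,\wmin^2\,\sig_k[M_2]^3} .
\]
These exceed the two terms of~\eqref{eq:n} by factors of at least
$\kappa/\wmin$ and $(k+\ell)\kappa/\wmin$.
So Theorem~\ref{thm:finite} implies their bound for all values of the
parameters.
As in their paper, the finite sample statement concerns a common variance,
while Theorems~\ref{thm:moments} and~\ref{thm:exact} allow different ones.
We do not claim that~\eqref{eq:n} is optimal.

\appendix

\section{The algorithm and its finite sample analysis}
\label{section:finite}

This appendix proves Theorem~\ref{thm:finite}.
It uses two general probability bounds, which are proved in
Appendix~\ref{section:tails}.

\subsection{Notation}

For a vector, matrix, or third-order tensor $Y$, the norm $\|Y\|$ is the
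largest absolute value of the associated multilinear form on unit vectors.
For a matrix $W$, the tensor $Y[W,W,W]$ is the form
$(u_1,u_2,u_3) \mapsto Y[Wu_1,Wu_2,Wu_3]$.
We write $a \lesssim b$ if $a$ is at most an absolute constant times $b$.
For a symmetric $k \times k$ matrix $S$ with eigenvalues
$\lambda_1,\dotsc,\lambda_k$, let $\gap(S)$ be the least distance between two
entries of the list $0,\lambda_1,\dotsc,\lambda_k$.
Weyl's inequality states that the $j$-th largest eigenvalues of symmetric
matrices $S$ and $S'$ differ by at most $\|S-S'\|$.

\subsection{Algorithm}

Let $\wh\E$ and $\wh\E'$ denote averages over the first and the last $n$
observations.
The algorithm \alg\ of \citet{HK13} estimates the means as follows.
\begin{enumerate}
\item Take $\h\sigma^2$ to be the $k$-th largest eigenvalue of
$\wh\E[xx^\t] - \wh\E[x]\,\wh\E[x]^\t$.

\item Form the best rank-$k$ approximation $\wh{M}_2$ of
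$\wh\E[xx^\t] - \h\sigma^2 I$ by keeping the $k$ eigenvalues of largest
modulus.
With the corresponding orthonormal eigenvectors as the columns of $\wh{U}$, set
\[
\wh{W} := \wh{U}(\wh{U}^\t\wh{M}_2\wh{U})^{\dag1/2} , \qquad
\wh{B} := \wh{U}(\wh{U}^\t\wh{M}_2\wh{U})^{1/2} .
\]

\item Set $\wh{T} := \wh{M}_3[\wh{W},\wh{W},\wh{W}]$, where
$\wh{M}_3 := \wh\E'[x^{\otimes3}] - G(\h\sigma^2\,\wh\E' x)$.

\item Draw $t := \lceil\log_2(1/\delta)\rceil$ independent uniform unit
vectors $\theta \in \R^k$, and keep one that maximizes
$\gap(\wh{T}(\theta))$.

\item For each eigenpair $(\h\lambda_j,\h{v}_j)$ of $\wh{T}(\theta)$, output
$\h\mu_j := \h\lambda_j \wh{B}\h{v}_j / (\theta^\t\h{v}_j)$.
\end{enumerate}

Rescaling the data rescales the outputs by the same factor and
leaves~\eqref{eq:n} unchanged.
We therefore assume from now on that
\[ \sig_k[M_2] = 1 . \]
This is also the least eigenvalue of the Gram matrix of the vectors
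$\sqrt{w_i}\,\mu_i$, so the diagonal entries $w_i\|\mu_i\|^2$ of that matrix
are at least $1$.
Hence
\begin{equation} \label{eq:R}
R := \sigma^2 + b_{\max}^2 \geq 1/\wmin \geq 1 .
\end{equation}

\subsection{Properties of the whitened means}

We work in the coordinates chosen by the algorithm.
Define
\[
m_i := \wh{W}^\t\mu_i \in \R^k , \qquad
Q := [\sqrt{w_1}\,m_1 | \dotsb | \sqrt{w_k}\,m_k] \in \R^{k \times k} .
\]

\begin{lemma}[Whitened means] \label{lem:means}
Suppose $\|\wh{M}_2 - M_2\| \leq \alpha \leq 1/4$.
Then
\begin{enumerate}
\item[(a)] $\|\wh{W}\|^2 \leq 2$ and $\|\wh{B}\|^2 \leq 2\|M_2\|$;
\item[(b)] $\|Q^\t Q - I\| \leq 2\alpha$ and $\|Q\| \leq \sqrt2$;
\item[(c)] $\|m_i\| \leq \sqrt{2/\wmin}$, and
$\|\sum_i c_im_i\| \geq \|c\|/\sqrt{2\wmax} \geq \|c\|/2$ for all
$c \in \R^k$;
\item[(d)] $\|\wh{B}m_i - \mu_i\| \leq \alpha\|\mu_i\|$.
\end{enumerate}
\end{lemma}
\begin{proof}
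By Weyl's inequality, $\wh{M}_2$ has $k$ eigenvalues in
$[1-\alpha,\|M_2\|+\alpha]$, and its rank is at most $k$.
This gives (a) and $\wh{W}^\t\wh{M}_2\wh{W} = I$.
So $QQ^\t - I = \wh{W}^\t(M_2 - \wh{M}_2)\wh{W}$ has norm at most
$2\alpha \leq 1/2$.
As $Q$ is square, $Q^\t Q$ has the same eigenvalues as $QQ^\t$, and (b) and
(c) follow.
Finally, $P := I - \wh{B}\wh{W}^\t = I - \wh{U}\wh{U}^\t$ is an orthogonal
projection with $P\wh{M}_2 = 0$.
Therefore $\mu_i - \wh{B}m_i = P\mu_i = P(M_2 - \wh{M}_2)M_2^\dag\mu_i$, which
gives (d) because $\|M_2^\dag\| = 1$.
\end{proof}

\subsection{Estimation of the moments}

\begin{lemma}[Sampling error] \label{lem:sampling}
Let $0 < \alpha \leq 1/4$ and
$n \geq C_0\alpha^{-2}\bigl( (d+\ell)R^2 + \wmin(k+\ell)^2\sigma^6 \bigr)$,
where $C_0$ is a sufficiently large absolute constant.
With probability at least $1-\delta/2$,
\begin{equation} \label{eq:event}
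\|\wh{M}_2 - M_2\| \leq \alpha
\qquad\text{and}\qquad
\Bigl\| \wh{T} - \sum_i w_i m_i^{\otimes3} \Bigr\|
\leq \frac{\alpha}{\sqrt{\wmin}} .
\end{equation}
\end{lemma}
\begin{proof}
Put $\zeta := \alpha/\sqrt{C_0} \leq 1$, so that
\[
R\sqrt{(d+\ell)/n} \leq \zeta , \qquad
\sigma^3(k+\ell)/\sqrt{n} \leq \zeta/\sqrt{\wmin} .
\]
We apply Lemma~\ref{lem:tail} four times, in dimension $D = d$ or $D = k$,
with $p$ the least even integer that is at least $D + \ln(8/\delta)$.
Then $p \leq 6(D+\ell) \leq n$, and each application fails with probability at
most $\delta/8$.

On the first half of the sample, take $y = x$, $K = b_{\max}$, and
$\nu = \sigma$.
The errors in the first two moments satisfy $\Err_1 \lesssim \zeta/\sqrt{R}$
and $\Err_2 \lesssim \zeta$.
By Theorem~\ref{thm:moments} and Weyl's inequality,
\[
|\h\sigma^2 - \sigma^2| \leq \Err_2 + 2\|\E x\|\Err_1 + \Err_1^2
\lesssim \zeta .
\]
The matrix $N := \wh\E[xx^\t] - \h\sigma^2 I$ is at least as close to
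$\wh{M}_2$ as to the rank-$k$ matrix $M_2$.
Hence $\|\wh{M}_2 - M_2\| \leq 2\|N - M_2\| \lesssim \zeta$, which proves the
first bound if $C_0$ is large.

Condition on such a first half.
On the second half, take $y = \wh{W}^\t x = m_h + \wh{W}^\t z$.
Lemma~\ref{lem:means} allows $K = \sqrt{2/\wmin}$ and $\nu = \sqrt2\,\sigma$.
Let $\Err_1'$ and $\Err_3'$ be the errors in the first and third moments of
$y$.
We have
\[
\wh{M}_3 - M_3 = (\wh\E' - \E)[x^{\otimes3}]
- G\bigl( \h\sigma^2(\wh\E' x - \E x) + (\h\sigma^2 - \sigma^2)\E x \bigr)
\]
and $\|G(a)[\wh{W},\wh{W},\wh{W}]\| \leq 3\|\wh{W}\|^2\|\wh{W}^\t a\|$.
Since $0 \leq \h\sigma^2 \lesssim \sigma^2 + K^2$, it follows that
\begin{align*}
\Bigl\| \wh{T} - \sum_i w_i m_i^{\otimes3} \Bigr\|
& \leq \Err_3' + 6\h\sigma^2\Err_1' + 6K|\h\sigma^2 - \sigma^2| \\
& \lesssim K^3\sqrt{\frac{k+\ell}{n}} + \frac{\sigma^3(k+\ell)}{\sqrt{n}}
+ K\zeta
\ \lesssim\ \frac{\zeta}{\sqrt{\wmin}} .
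\end{align*}
The last step uses $k \leq d$ and the bound $K^2 \leq 2R$ from~\eqref{eq:R}.
This proves the second bound if $C_0$ is large.
\end{proof}

\subsection{Residual analysis}

We now substitute the whitened means into~\eqref{eq:quadratic}.

\begin{lemma}[Residual] \label{lem:residual}
If~\eqref{eq:event} holds with $\alpha \leq 1/4$, then for every unit vector
$\theta \in \R^k$ and every $i \in [k]$,
\[
\|\wh{T}(\theta)\,m_i - (\theta^\t m_i)\,m_i\| \leq 6\alpha/\wmin .
\]
\end{lemma}
\begin{proof}
Let $\Lambda := \diag(\theta^\t m_1,\dotsc,\theta^\t m_k)$.
By~\eqref{eq:event}, $\wh{T}(\theta) = Q\Lambda Q^\t + F$ with
$\|F\| \leq \alpha/\sqrt{\wmin}$.
Hence
\begin{equation} \label{eq:identity}
\wh{T}(\theta)Q - Q\Lambda = Q\Lambda(Q^\t Q - I) + FQ .
\end{equation}
By Lemma~\ref{lem:means}(b,c), the right side has norm at most
$(4+\sqrt2)\alpha/\sqrt{\wmin}$.
The $i$-th column of the left side is $\sqrt{w_i}$ times the vector to be
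bounded.
\end{proof}

\subsection{Overall error analysis}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Put $\rho := \veps\gamma^2/16$ and $\alpha := \rho\wmin/6$.
With $C = 96^2C_0$, condition~\eqref{eq:n} is the hypothesis of
Lemma~\ref{lem:sampling}.
So~\eqref{eq:event} holds with probability at least $1-\delta/2$.
Fix a sample for which it does.

For any unit vector $\theta$, write Lemma~\ref{lem:residual} in an orthonormal
eigenbasis of $\wh{T}(\theta)$:
\begin{equation} \label{eq:expand}
\sum_{j=1}^k (\h\lambda_j - \theta^\t m_i)^2\,(\h{v}_j^\t m_i)^2 \leq \rho^2 .
\end{equation}
Let $\h\lambda_{\pi(i)}$ be an eigenvalue nearest to $\theta^\t m_i$.
Since $\|m_i\| \geq 1/2$ by Lemma~\ref{lem:means}(c), we get
\begin{equation} \label{eq:near}
|\h\lambda_{\pi(i)} - \theta^\t m_i| \leq 2\rho .
\end{equation}

\smallskip\noindent\emph{Gap.}
By Lemma~\ref{lem:means}(c), the points $0,m_1,\dotsc,m_k$ are pairwise at
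least $1/\sqrt{2\wmax}$ apart.
By Lemma~\ref{lem:sphere}, their inner products with a random $\theta$ are
pairwise at least $2\gamma$ apart, except with probability at most
\[
\binom{k+1}{2} \cdot 2\gamma\sqrt{2\wmax} \cdot \sqrt{k}
= \frac{\sqrt2}{6} < \frac14 .
\]
When they are, \eqref{eq:near} shows that
$0,\h\lambda_{\pi(1)},\dotsc,\h\lambda_{\pi(k)}$ are pairwise at least
$2\gamma - 4\rho \geq \gamma$ apart.
This list then contains all $k$ eigenvalues, so
$\gap(\wh{T}(\theta)) \geq \gamma$.
The vector kept by the algorithm therefore satisfies
$\gap(\wh{T}(\theta)) \geq \gamma$, except with probability at most
$4^{-t} \leq \delta/2$.
Assume that it does, and let $\theta$ and $\pi$ refer to this vector from now
on.

\smallskip\noindent\emph{Direction.}
Let $m_i'$ be the orthogonal projection of $m_i$ onto the line spanned by
$\h{v}_{\pi(i)}$.
Every eigenvalue other than the nearest one is at least $\gamma/2$ away from
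$\theta^\t m_i$, so~\eqref{eq:expand} gives
\begin{equation} \label{eq:direction}
\|m_i' - m_i\| \leq 2\rho/\gamma = \veps\gamma/8 .
\end{equation}
By Lemma~\ref{lem:means}(c) and $\gamma \leq 1/k$, we have
$\|\sum_i c_im_i'\| \geq (1/2 - \sqrt{k}\,\gamma/8)\|c\| > 0$ for all
$c \neq 0$.
Thus the $m_i'$ are linearly independent, and $\pi$ is a permutation.

\smallskip\noindent\emph{Scale.}
By~\eqref{eq:near}, \eqref{eq:direction}, and
$|\h\lambda_{\pi(i)}| \geq \gamma$,
\[
|\theta^\t m_i' - \h\lambda_{\pi(i)}| \leq 2\rho + 2\rho/\gamma
\leq \veps\gamma/4 \leq (\veps/4)\,|\h\lambda_{\pi(i)}| .
\]
So $\theta^\t m_i' \neq 0$, and
$\beta := \h\lambda_{\pi(i)}/(\theta^\t m_i')$ satisfies
$|\beta - 1| \leq \veps/3$.
The output formula is unchanged when $\h{v}_{\pi(i)}$ is replaced by its
non-zero multiple $m_i'$.
Hence $\h\mu_{\pi(i)} = \beta\wh{B}m_i'$, and
\[
\h\mu_{\pi(i)} - \mu_i
= (\beta-1)\mu_i + \beta(\wh{B}m_i - \mu_i) + \beta\wh{B}(m_i' - m_i) .
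\]
Lemma~\ref{lem:means}(a,d) and~\eqref{eq:direction} now give
\[
\|\h\mu_{\pi(i)} - \mu_i\|
\leq \Bigl( \frac{\veps}{3} + \frac{4\alpha}{3} \Bigr)\|\mu_i\|
+ \frac{\veps\gamma}{6}\sqrt{2\|M_2\|}
\leq \Bigl( \|\mu_i\| + \sqrt{\sig_1[M_2]} \Bigr)\veps .
\qedhere
\]
\end{proof}

\section{Probability inequalities}
\label{section:tails}

The first lemma uses only moments up to a fixed order $p$.
This lets one argument cover third-order moments too, although the cube of a
Gaussian has no exponential moment.

\begin{lemma}[Empirical moment tensors] \label{lem:tail}
Let $y = a + z$ be a random vector in $\R^D$, where $\|a\| \leq K$ almost
surely for some $K > 0$, and $z$ is a centered Gaussian vector with covariance
at most $\nu^2 I$.
Let $y_1,\dotsc,y_n$ be independent copies of $y$, and let $p$ be an even
integer with $D \leq p \leq n$.
For each $r \in \{1,2,3\}$, with probability at least $1 - e^{-p}$,
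\[
\Err_r := \biggl\| \frac1n\sum_{j=1}^n y_j^{\otimes r} - \E[y^{\otimes r}]
\biggr\| \lesssim L_r\sqrt{\frac{p}{n}} ,
\]
where $L_1 := K + \nu$, $L_2 := K^2 + \nu^2$, and
$L_3 := K^3 + \nu^3\sqrt{p}$.
\end{lemma}
\begin{proof}
Let $Y$ be the tensor inside the norm, and fix unit vectors $u_1,\dotsc,u_r$.
Then $Y[u_1,\dotsc,u_r]$ is the average of $n$ independent copies $X_j$ of
$X := \prod_i u_i^\t y - \E\prod_i u_i^\t y$.
A standard normal variable has $L^s$ norm at most $\sqrt{s}$ for $s \geq 1$.
So H\"older's inequality gives
\[
(\E|X|^q)^{1/q} \leq 2\bigl( K + \nu\sqrt{3q} \bigr)^r \lesssim qL_r ,
\qquad 2 \leq q \leq p .
\]
As $q^q \leq e^q q!$, we have $\E|X|^q \leq q!\,L^q$ for integers $q$ in this
range, with $L$ an absolute constant times $L_r$.

By independence and $\E X = 0$, the number $\E(\sum_j X_j)^p/p!$ is the
coefficient of $\tau^p$ in the polynomial
$(1 + \sum_{q=2}^p \E[X^q]\tau^q/q!)^n$.
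It is therefore at most $\tau^{-p}(1 + \sum_{q=2}^p (L\tau)^q)^n$ for every
$\tau > 0$.
Choose $\tau$ so that $L\tau = \frac12\sqrt{p/n} \leq \frac12$.
The last sum is then at most $p/(2n)$, and
\[
\E\,Y[u_1,\dotsc,u_r]^p \leq p!\,(n\tau)^{-p}e^{p/2}
\leq \bigl( 4L\sqrt{p/n} \bigr)^p .
\]

By comparing volumes, a maximal $1/6$-separated subset of the unit sphere has
at most $13^D \leq 13^p$ points.
Moving each $u_i$ to a nearest point of this set changes $Y[u_1,\dotsc,u_r]$
by at most $r\|Y\|/6 \leq \|Y\|/2$.
So $\|Y\|$ is at most twice the maximum of $|Y[u_1,\dotsc,u_r]|$ over at most
$13^{3p}$ fixed tuples.
Hence $\E\|Y\|^p \leq (8 \cdot 13^3 L\sqrt{p/n})^p$, and Markov's inequality
finishes the proof.
\end{proof}

The second lemma is a standard fact about the sphere.

\begin{lemma}[Random directions] \label{lem:sphere}
If $\theta$ is uniform on the unit sphere of $\R^k$ and $u$ is a unit vector,
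then $\Pr[\,|\theta^\t u| \leq s\,] \leq s\sqrt{k}$ for all $s > 0$.
\end{lemma}
\begin{proof}
We may assume $s < 1$.
The probability is $0$ for $k = 1$, and $(2/\pi)\arcsin s \leq s$ for $k = 2$.
For $k \geq 3$, the density of $\theta^\t u$ has maximum
$\Gamma(\frac{k}{2})/(\sqrt\pi\,\Gamma(\frac{k-1}{2}))$.
By log-convexity of $\Gamma$, this is at most
$\sqrt{k/(2\pi)} \leq \sqrt{k}/2$.
\end{proof}

\end{document}
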